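# Capacity Results for the Gaussian Cognitive Interference Channel with Several Secondary Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian multicast cognitive interference channel with $N$ primary and $M$ secondary receivers. Benammar, Piantanida and Shamai found its capacity region in three regimes for $M=1$, and left weak interference open for $M\ge2$. We give a sufficient condition, for all $N$ and $M$, under which their capacity formula is achievable. It contains their Gaussian capacity theorems and adds a regime reached by linear codes. For positive primary and nonnegative secondary gains, the condition is also necessary at every boundary point with positive secondary rate. In weak interference, necessity extends to secondary gains of both signs, outside an explicit exceptional set.

We then determine capacity in cases where the formula fails. For secondary gains of one sign, we find the largest primary rate compatible with the interference-free secondary rate. For secondary gains $\pm a$ and no interference at the primary receivers, we find the entire capacity region when $P_2\ge10$, $a^2P_1\ge3P_2$ and $a^2\ge2/3$.

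## I. Introduction

In the Cognitive Interference Channel (CIFC) [2], two transmitters share a medium and one of them knows both messages in advance. With one receiver per message, the Gaussian capacity region was found for weak interference by Wu *et al.* [3] and by Jovičić and Viswanath [4]. Marić *et al.* [5] solved very strong interference, and Rini *et al.* [6] solved the "primary decodes cognitive" regime.

Benammar, Piantanida and Shamai [1] introduced the multicast version, in which each message has several receivers. Their Gaussian theorem [1, Thm. 5] covers one secondary receiver under very strong, weak and mixed interference. With two secondary receivers they solved very strong interference, while in weak interference their bounds do not meet. The survey [7] reports these results, and we know of no later capacity theorem for the model.

The obstacle is that Dirty-Paper Coding (DPC) [8] is tuned to one interference gain. Khisti *et al.* [9] studied this obstacle for i.i.d. interference, and multiple descriptions are used to reduce the loss in [1], [10]. In the CIFC, however, the interference is a codeword whose structure can be designed. This paper exploits that freedom and establishes its limits.

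### Contributions and outline

Section II gives an inner bound in which the primary codewords satisfy parity checks that the secondary decoders also use. Sections III and IV derive the following results.

- The formula of [1, Thm. 5] is achievable for arbitrary $N$ and $M$ under a weaker condition (Theorem 2).
- Under the sign conditions in the abstract, that condition cannot be relaxed (Theorem 3).
- At the largest secondary rate, the optimal primary rate is found exactly for secondary gains of one sign. In weak interference it is found within half a bit for all signs (Theorem 4).
- For gains $\pm a$, under Assumption 1, we find the capacity region up to an explicit primary rate. This is the whole region when the primary receivers see no interference (Theorem 5).

The contribution lies in the case of two or more distinct secondary gains. Section V lists what remains open.

### Notations and conventions

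Logarithms are natural and $C(x)=\frac12\log(1+x)$. The positive semidefinite order is written $\preceq$, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. Typicality is strong typicality.

## II. Problem Definition and Inner Bound

The channel is
$$Y_j=X_1+b_jX_2+\zeta_j,\quad j\in[1:N],\qquad Z_k=X_2+a_kX_1+\zeta_k',\quad k\in[1:M],$$
with real gains and standard Gaussian noises. The messages $W_1,W_2$ are independent and uniform. The codewords $x_1^n(W_1)$ and $x_2^n(W_1,W_2)$ have power at most $P_1>0$ and $P_2>0$. Every $Y_j$ decodes $W_1$ and every $Z_k$ decodes $W_2$. The capacity region $\mathcal C$ is the closed set of rate pairs achievable with vanishing average error probability.

Let $\mathcal W=\{j:|b_j|\le1\}$, let $\mathcal S$ be its complement, and put $b_*=\max_j|b_j|$. *Weak interference* means $\mathcal S=\emptyset$.

For $\eta\in[0,1]$ and $\rho\in[-1,1]$, set $P=\eta P_2$ and $\alpha=P/(1+P)$. Let $S=(X_1,X_u)$ be centered Gaussian with variances $P_1,(1-\eta)P_2$ and correlation coefficient $\rho$. Let $X_v\sim\mathcal N(0,P)$ be independent of $S$, and put $X_2=X_u+X_v$. Then $Y_j$ has variance
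$$A_j(\eta,\rho)=1+P_1+b_j^2P_2+2b_j\rho\sqrt{(1-\eta)P_1P_2}.$$
Define $\mathcal O(\eta,\rho)$ by
$$R_2\le C(P),\qquad R_1\le\tfrac12\log\frac{A_j}{1+b_j^2P}\ \ (j\in\mathcal W),\qquad R_1+R_2\le\tfrac12\log A_j\ \ (j\in\mathcal S).$$
The union $\mathcal O$ of these regions is the formula of [1, Thm. 5]. Its converse holds for every $M$. We recall it because we need the meaning of its parameters.

**Proposition 1** (Outer bound, after [1], [3]). *If a sequence of codes achieves $(R_1,R_2)$, then $(R_1,R_2)\in\mathcal O(\eta,\rho)$ for some $(\eta,\rho)$ such that, along a subsequence,*
$$\tfrac1n\mathbb E\langle X_1^n,X_2^n\rangle\to\rho\sqrt{(1-\eta)P_1P_2}.$$

*Proof.* Define $\eta_n\in[0,1]$ by $h(Z_1^n|W_1)=\frac n2\log 2\pi e(1+\eta_nP_2)$. The conditional variance of $X_2^n$ given $W_1$ is then at least $\eta_nP_2$ per symbol. Hence $\mathbb E[X_2^n|W_1]$ has power at most $(1-\eta_n)P_2$, and the correlation equals $\rho_n\sqrt{(1-\eta_n)P_1P_2}$ with $|\rho_n|\le1$. It follows that $h(Y_j^n)\le\frac n2\log2\pi eA_j(\eta_n,\rho_n)$.

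For $j\in\mathcal W$, the conditional entropy power inequality gives $h(Y_j^n|W_1)\ge\frac n2\log2\pi e(1+b_j^2\eta_nP_2)$. For $j\in\mathcal S$, degradedness gives $I(W_2;Z_1^n|W_1)\le I(W_2;Y_j^n|W_1)$. Apply Fano's inequality and pass to a convergent subsequence. ∎

### Inner bound with shared parity checks

**Theorem 1** (Inner bound). *Consider a discrete memoryless multicast CIFC. Let $S$ be finite-valued, let $V$ take values in a prime field $\mathbb F_p$, and let $X_1=x_1(S)$, $X_2=x_2(S,V)$ and $D=d(S)\in\mathbb F_p$. Put $V_0=V$ and $V_1=V+D$, and fix $0\le2\delta<H(V|S)$. The pair $(R_1,R_2)$ is achievable if the following hold.*

*(a) Each $k$ satisfies either $R_2<H(V|S)-H(V_i|Z_k)-\delta$ for some $i\in\{0,1\}$, or both $R_2<I(V;Z_k|S)$ and $R_1+R_2<I(SV;Z_k)$.*

*(b) Each $j$ satisfies either $R_1<I(S;Y_j)$, or all of $D\equiv0$, $R_1<I(S;Y_jV)$ and $R_1+R_2<I(SV;Y_j)$.*

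*(c) Either $D\equiv0$ or $R_1<H(D)-H(V|S)+2\delta$.*

*The same holds for the Gaussian channel, with differential entropies and any $\delta\ge0$, when $\eta>0$, $V=X_v+\ell(S)$ with $\ell$ linear, and $D=\chi X_1$ with $\chi\in\mathbb R$.*

**Remarks.** The primary code fixes a syndrome of $D^n$. One choice of $V^n$ then controls that syndrome for both descriptions $V_0^n$ and $V_1^n$. Sharing a linear hash goes back to Körner and Marton [11]. Related uses of coset and lattice codes appear in [12] for broadcast channels and in [13] for cognitive networks.

*Proof.* See Appendix B. ∎

## III. Capacity Results for Arbitrary Numbers of Receivers

### A. Achievability of the outer bound

Fix $\eta>0$ and $(R_1,R_2)\in\mathcal O(\eta,\rho)$. Call the gain $a_k$ *critical* if
$$R_1+R_2>I(X_1X_2;Z_k)$$
for the Gaussian inputs above. Let $\mathcal H$ be the set of distinct critical values, and let $V^a=X_v+\alpha(X_u+aX_1)$ be Costa's auxiliary for gain $a$. Consider three cases.

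- **(I)** $\mathcal H=\emptyset$.
- **(II)** $\mathcal H=\{a\}$, and $R_1\le I(S;Y_jV^a)$ for all $j\in\mathcal S$.
- **(III)** $\mathcal H=\{a,a'\}$, $\mathcal S=\emptyset$, and $R_1\le\frac12\log\big(\alpha^2(a-a')^2P_1/P\big)$.

**Theorem 2** (Sufficiency). *For all $N$, $M$ and gains, a pair in $\mathcal O(\eta,\rho)$ that satisfies (I), (II) or (III) is achievable.*

*Proof.* If one rate is zero, single-message coding suffices. Otherwise, reduce both rates slightly and apply Theorem 1 with $\delta=0$ and $V=V^a$. Take $D=\alpha(a'-a)X_1$ in case (III), so that $V_1=V^{a'}$. Take $D\equiv0$ in the other cases. In case (I), choose any real $a$ so large that $I(S;V^a)\ge R_1$.

Noncritical receivers meet the second alternative of (a). Critical receivers meet the first, by Costa's identity $h(X_v)-h(V^{a_k}|Z_k)=C(P)$. Condition (b) follows from the definition of $\mathcal O(\eta,\rho)$ and from (II) or the choice of $a$. Condition (c) is the inequality in (III). ∎

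**Remarks.** The very strong and mixed interference hypotheses of [1, Thm. 5 and Cor. 2] imply (I). Weak interference with $M=1$ implies (I) or (II). Thus Theorem 2 contains those capacity results. For $N=M=1$, case (II) is the scheme of [6].

Case (III) gives lossless DPC for two different gains at once. For example, take $b_*=0$, $P_1=P_2=15$ and gains $\pm a$. Decoding the interference attains $\mathcal O$ for $a^2\ge16$, whereas (III) attains it for $a^2\ge4.56$.

### B. Necessity of the conditions

When $\rho=1$, we have $X_u=cX_1$ with $c=\sqrt{(1-\eta)P_2/P_1}$. Put
$$g_k=\alpha(a_k+c)\sqrt{P_1/P},\qquad\lambda_k=1+g_k^2/\alpha.\tag{1}$$
At $R_2=C(P)$, the gain $a_k$ is critical exactly when $R_1>\frac12\log\lambda_k$. The inequality in (III) becomes $R_1\le\log|g-g'|$, where $g,g'$ correspond to $a,a'$.

**Theorem 3** (Necessity). *Let all $b_j>0$ and $\eta\in(0,1]$. Let $R_2=C(P)$, and let $R_1=C(\sigma)$ be the largest rate with $(R_1,R_2)\in\mathcal O(\eta,1)$. Suppose this boundary point of $\mathcal O$ is achievable.*

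1. *Either (I) or (II) holds, or there are exactly two critical gains and $gg'<0$.*
2. *In the last case, if $\mathcal S=\emptyset$, then (III) holds, except possibly when*
$$P>1\quad\text{and}\quad\frac{\sigma}{1+2\sigma}<-gg'<\frac12.\tag{2}$$

*In particular, if all $a_k\ge0$, the point is achievable if and only if (I) or (II) holds.*

*Proof.* See Appendix C. The main step shows that any such code lets each secondary receiver recover Costa's auxiliary with vanishing mean square error, given an arbitrarily weak extra observation of $X_1^n$. ∎

**Corollary 1** (Coherent weak interference). *Let $0<b_j\le1$ and $a_k\ge0$ for all $j,k$. Then $\mathcal C=\mathcal O$ if and only if at most one distinct value among the $a_k$ is smaller than $\sqrt{(1+P_2)/(1+b_*^2P_2)}$.*

*Proof.* Put $\gamma_j=\sqrt{(1+P)/(1+b_j^2P)}$. At the boundary point indexed by $\eta$, the gain $a_k$ is critical exactly when
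$$a_k<\min_j\,[\gamma_j-(1-b_j\gamma_j)c].$$
Since $b_j\gamma_j\le1$ and $\gamma_j$ is nondecreasing in $\eta$, this threshold is largest at $\eta=1$. Apply Theorems 2 and 3. ∎

### C. The corner point at the largest secondary rate

We now allow points strictly inside $\mathcal O$. Set $\eta=1$, so that $c=0$ in (1). Let $R_1^*$ be the largest $R_1$ with $(R_1,C(P_2))\in\mathcal C$. Let $R_1^\dagger\le R_1^*$ be the supremum of the rates that Theorem 2 provides at $R_2=C(P_2)$.

**Theorem 4** (Corner point).

1. *If all $a_k\ge0$, or all $a_k\le0$, then $R_1^*=R_1^\dagger$ for arbitrary $b_j$. In weak interference with at least two distinct gains, this reads*
$$R_1^*=\min\left\{C\Big(\frac{P_1}{1+b_*^2P_2}\Big),\ C\Big(\frac{a_{(2)}^2P_1}{1+P_2}\Big)\right\},$$
*where $a_{(2)}$ is the second smallest distinct value of $|a_k|$.*
2. *In weak interference with gains of both signs, $R_1^*\le R_1^\dagger+\frac12\log2$. Let $g,g'$ correspond to the positive and the negative gain nearest to zero. If $-gg'\ge1+\max(g^2,g'^2)/P_2$, then $R_1^*=R_1^\dagger$.*

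*Proof.* See Appendix C. ∎

**Remarks.** A code for the ordinary Gaussian Z-interference channel is also a code for our channel with $b_*=0$ and gains $\{0,a\}$. Part 1 therefore extends the corner point theorem for that channel, proved by Polyanskiy and Wu [14] and approached through estimation theory by Bustin, Poor and Shamai [15]. The inputs are independent in those works, whereas here $X_2^n$ may depend arbitrarily on $X_1^n$.

## IV. Capacity Results for Antipodal Secondary Gains

**Assumption 1** (Antipodal weak interference). The secondary gains take exactly the two values $\pm a$, with $a>0$, and
$$b_*\le1,\qquad P_2\ge10,\qquad a^2P_1\ge3P_2,\qquad a^{-2}+b_*^2\le\tfrac32 .$$

For $g>0$, define
$$r(g)=\frac12\log\frac{1+a^2P_1+P_2}{1+g^2+(a\sqrt{P_1}-g\sqrt{P_2})^2}.$$

**Theorem 5** (Antipodal gains). *Under Assumption 1, a pair with $R_1\le C\big(P_1/(1+b_*^2P_2)\big)$ is achievable if and only if, for some $g>0$,*
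$$R_2\le r(g),\qquad R_1+2R_2\le2r(g)+\log 2g.\tag{3}$$
*If $b_*=0$, then (3) together with $R_1\le C(P_1)$ is the entire capacity region.*

*Proof.* For achievability, apply Theorem 1 with $\eta=1$, $\delta=r(g)-R_2$ and
$$V_0=X_2-g\sqrt{P_2/P_1}\,X_1,\qquad V_1=X_2+g\sqrt{P_2/P_1}\,X_1.$$
Receivers with gain $-a$ use $V_0$, and those with gain $a$ use $V_1$. Then $h(V|S)-h(V_i|Z_k)=r(g)$ and $h(D)-h(V|S)=\log2g$. Conditions (a)–(c) hold after both rates are reduced slightly. The converse is in Appendix D. ∎

**Remarks.** Maximizing over $g$ in (3) gives
$$R_1+2R_2\le\log\Big(\sqrt{(1+a^2P_1)(1+P_2)}+\sqrt{a^2P_1P_2}\Big).$$
The gap to $\mathcal O$ can be unbounded. For $a=1$, $b_*=0$ and $P_1=3P_2$, the largest secondary rate at $R_1=C(P_1)$ is $\frac14\log P_2+O(1)$. The bound $\mathcal O$ allows $C(P_2)$.

## V. Comments and Discussion

On the boundary considered in Theorem 3, precoding can serve at most two critical gains, whatever the number of receivers. Two can be served only if their effective gains $a_k+c$ have opposite signs. Every other secondary receiver must be strong enough to decode both messages.

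We have not determined the whole weak interference region for general gains. We also do not know whether (III) is necessary inside the set (2), or what replaces it when $\mathcal S\ne\emptyset$. The constants in Assumption 1 were chosen for a short proof and have not been optimized.

## Appendix A. Basic Properties of Gaussian Observations

Fix a sequence of codes. Limits are taken along one free ultrafilter on the blocklengths, so bounded sequences converge and non-strict inequalities are preserved.

Let $\xi_i=(\xi_{1i},\xi_{2i})^T$, $i\in[1:n]$, be normalized inputs, specified in Appendices C and D. They are functions of the messages, $\xi_1^n$ depends only on $W_1$, and
$$\lim\tfrac1n\textstyle\sum_i\mathbb E\,\xi_i\xi_i^T\preceq I.\tag{4}$$
For a $2\times2$ matrix $J\succeq I$, let $O_{J,i}=(J-I)^{1/2}\xi_i+\zeta_i$, with standard Gaussian noise. For $Q\in\{\emptyset,W_1,W_2\}$, put
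$$\Psi_Q(J)=\lim\tfrac1nI(\xi^n;O_J^n|Q),\qquad E_Q(J)=\lim\tfrac1n\textstyle\sum_i\mathbb E\operatorname{Cov}(\xi_i|O_J^n,Q).$$

We use the following known result [16]; see also [17]. For a finitely supported random vector $x$, the map $K\mapsto I(x;K^{1/2}x+\zeta)$ is concave on the positive semidefinite cone, and its gradient is half the expected posterior covariance of $x$.

**Lemma 1.** *The following hold for each $Q$.*

*(a) $\Psi_Q(J')\le\Psi_Q(J)+\frac12\operatorname{tr}[E_Q(J)(J'-J)]$ for all $J,J'\succeq I$.*

*(b) If $J\preceq J'$, then $E_Q(J')\preceq E_Q(J)$. If also $E_Q(J)\preceq B^{-1}$ with $B\succ0$, then $E_Q(J')\preceq(B+J'-J)^{-1}$. In particular, $E_Q(J)\preceq J^{-1}$.*

*(c) $\Psi_Q(J+B+B')+\Psi_Q(J)\le\Psi_Q(J+B)+\Psi_Q(J+B')$ for $B,B'\succeq0$.*

*(d) Let $J=(1-\theta)J_0+\theta J_1$ with $\theta\in[0,1]$, where $J_0,J_1\succeq I$ and $J_1-J_0$ has rank one. Let $\ell$ be linear and positive on this segment. Put $\varphi=\Psi_Q-\frac12\log\ell$ and $\omega=\theta\ell(J_1)/\ell(J)$. Then $\varphi(J)\ge(1-\omega)\varphi(J_0)+\omega\varphi(J_1)$.*

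*Proof.* Part (a) is the cited result with $K=I_n\otimes(J-I)$, averaged over $Q$. It implies that $\Psi_Q$ is concave and Lipschitz, with derivative $\frac12\operatorname{tr}(E_Q\dot J)$ almost everywhere along any smooth path.

For (b), $O_{J'}$ is equivalent to $O_J$ together with an independent observation whose SNR matrix is $J'-J$. Estimate the residual $\xi_i-\mathbb E[\xi_i|O_J^n,Q]$ linearly from the new observation. The last claim of (b) uses (4). Part (c) follows by integrating the monotonicity of $E_Q$.

Part (d) is a form of Costa's concavity of entropy power [18]. Parametrize the segment as $J_0+xvv^T$, and put $\mu(x)=v^TE_Qv$. By (b), $1/\mu(x)-x$ is nondecreasing, with $1/0=\infty$. Integration gives, for all $x,x'$ on the segment,
$$e^{2\Psi_Q(x')}\le e^{2\Psi_Q(x)}\big(1+(x'-x)\mu(x)\big).$$
So $e^{2\Psi_Q}$ is concave there. Divide the concavity inequality by $\ell(J)$ and use concavity of the logarithm. ∎

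Write $\Theta=\Psi_\emptyset$, $\Phi=\Psi_{W_2}$ and $E=E_{W_2}$. Since $W_1$ determines $\xi_1^n$, we have $\Psi_{W_1}(J)=\Gamma(J_{22})$ for a scalar function $\Gamma$. By Lemma 1(a),(b), the deficits
$$\Delta(J)=\tfrac12\log\det J-\Theta(J),\qquad\Delta_2(t)=\tfrac12\log t-\Gamma(t)$$
are nonnegative and nondecreasing.

Put $u_g=(g,1)^T$ and $w_g=(1,-g)^T$. Every $J\succeq I$ has a unique representation
$$J(\lambda,t,g)=\lambda e_1e_1^T+t\,u_gu_g^T,\qquad\lambda,t\ge1,\quad(\lambda-1)(t-1)\ge tg^2.\tag{5}$$
Conversely, these conditions imply $J\succeq I$. Here $t=J_{22}$ and $\lambda t=\det J$.

The function $\iota(J)=\lim\frac1nI(W_1;O_J^n)$ is nondecreasing. Independence of the messages gives
$$\Phi(J)\ge\iota(J)=\Theta(J)-\Gamma(t)=\tfrac12\log\lambda-\Delta(J)+\Delta_2(t).\tag{6}$$
A receiver with output $y^T\xi+\zeta$ corresponds to the matrix $I+yy^T$. Denote these matrices by $J_{Y_j}$ and $J_{Z_k}$. Fano's inequality gives
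$$R_1\le\iota(J)\le\Phi(J)\ \text{ if }J\succeq J_{Y_j},\qquad\Phi(J)\le\Theta(J)-R_2\ \text{ if }J\succeq J_{Z_k}.\tag{7}$$

## Appendix B. Proof of Theorem 1

*Codebook generation.* Choose $\varrho>2\delta$ slightly below $H(V|S)$. Draw independent uniform matrices $G,G_0,G_1$ over $\mathbb F_p$ with $n$ columns. Their syndrome rates are $\varrho-2\delta$, $\delta$ and $\delta$, up to rounding. Put
$$\Lambda(s,v)=\big(Gv,\ G_0v,\ G_1(v+d(s))\big).$$
Give each $w_2$ an independent uniform label $e(w_2)$ in the target space of $\Lambda$.

Draw $S^n(1)\sim P_S^n$ and set $z=Gd(S^n(1))$. Draw the other $S^n(w_1)$ independently from $P_S^n$ conditioned on $Gd(s)=z$. Given $(G,z)$, all these codewords are i.i.d., so we may assume that $(1,1)$ is sent.

*Encoding.* Draw $V^n(w_1,w_2)$ from $P_{V|S}^n(\cdot|S^n(w_1))$ conditioned on $\Lambda(S^n(w_1),v)=e(w_2)$. Choose it arbitrarily if this event has probability zero. Apply $x_1$ and $x_2$ symbol by symbol.

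*Change of measure.* We argue as in [19]. The leftover hash lemma [20] implies that, for i.i.d. $(S^n,V^n)$, a universal hash of $V^n$ at a rate below $H(V|S)$ is asymptotically uniform and independent of $S^n$ and the hash function, in total variation. Given $s$, the map $\Lambda(s,\cdot)$ is such a hash, up to a known shift.

We may therefore compute the error probability under a simpler law. Under it, the transmitted $(S^n,V^n)$ and the outputs are i.i.d. and independent of the matrices, and $e(1)=\Lambda(S^n,V^n)$. The other labels remain independent of these variables and of the primary codebook.

*Counting primary codewords.* Let $O$ be a channel output, possibly together with $V$. Let $L(O)$ count the $w_1\ne1$ for which $S^n(w_1)$ is typical with $O^n$. Below, $\epsilon>0$ is a slack that vanishes with the typicality parameter. We claim that, with probability tending to one,
$$L(O)\le e^{n(R_1-I(S;O)+2\epsilon)}.\tag{8}$$
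For $D\equiv0$ this is the usual packing bound. Otherwise, the conditioning event $Gd(s)=z$ has $P_S^n$-probability at least $e^{-n(\varrho-2\delta)}/n$, except with probability $1/n$. Outside this exception, split the count in two.

- A sequence with $d(s)\ne d(S^n(1))$ satisfies the check with probability $e^{-n(\varrho-2\delta)}$. Such sequences contribute at most $ne^{n(R_1-I(S;O)+\epsilon)}$ in expectation.
- Typical sequences with $d(s)=d(S^n(1))$ contribute at most $ne^{n(R_1+\varrho-2\delta-H(D)+\epsilon)}$, which vanishes by (c).

Markov's inequality proves (8).

*Secondary decoding.* Under the first alternative of (a), receiver $k$ seeks a sequence $v_i$ typical with $Z_k^n$ such that $(Gv_i-iz,\,G_iv_i)$ matches the corresponding two parts of a label. The true label matches. A wrong label matches with probability at most $e^{n(R_2+H(V_i|Z_k)-\varrho+\delta+\epsilon)}$.

Under the second alternative, it seeks a typical triple $(S^n(w_1),v,Z_k^n)$ with $\Lambda(S^n(w_1),v)=e(w_2)$. There are at most $(1+L(Z_k))e^{n(H(V|SZ_k)+\epsilon)}$ typical triples. Each matches a wrong label with probability at most $e^{n(R_2-\varrho)}$. The error vanishes by (8) and (a).

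*Primary decoding.* Under the first alternative of (b), (8) gives $L(Y_j)=0$. Under the second, receiver $j$ seeks a typical triple matching some label. Wrong $w_1$ with $v=V^n$ are excluded by (8) with $O=(Y_j,V)$. Since $D\equiv0$, the primary codebook is independent of the matrices, and any $v\ne V^n$ matches some label with probability at most $e^{n(R_2-\varrho)}$. The remaining error is at most
$$e^{n(R_1-I(S;Y_j)+H(V|SY_j)+R_2-\varrho+\epsilon)}\to0.$$

*Gaussian channel.* Let $[x]$ denote $x$ clipped to $[-1/\varepsilon,1/\varepsilon]$ and rounded toward zero in $\varepsilon\mathbb Z$. Replace $X_u,X_v$ by $[X_u],[X_v]$, and $X_1$ by $[\chi X_1]/\chi$, or by $[X_1]$ if $\chi=0$. Call the resulting pair $S'$. Use the integers
$$V'=([X_v]+[\ell(S')])/\varepsilon,\qquad D'=[\chi X_1]/\varepsilon,$$
embedded in a large prime field.

As $\varepsilon\to0$, we have $H(V'|S')+\log\varepsilon\to h(X_v)$ and, if $\chi\neq0$, $H(D')+\log\varepsilon\to h(D)$. Adding a uniform dither and bounding entropy by the linear estimation error gives
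$$\limsup\,[H(V_i'|Z_k)+\log\varepsilon]\le h(V_i|Z_k).$$
The mutual informations in (a) and (b) have lower limits at least their Gaussian values, by lower semicontinuity. Thus (a)–(c) hold for small $\varepsilon$ and finely quantized outputs.

The input powers are strictly below $P_1$ and $P_2$. Replacing any codeword that violates its constraint by zero therefore adds a vanishing error probability. ∎

## Appendix C. Proofs of Theorems 3 and 4

### A. Structure of optimal codes

Put $\xi_1=X_1/\sqrt{P_1}$ and $\xi_2=(X_2-cX_1)/\sqrt P$. In both theorems $R_2=C(P)$, and $J_{Z_k}=J(\lambda_k,1+P,g_k)$.

We first verify (4). In Theorem 4, $c=0$, so $\xi_2^n$ has power at most one. In Theorem 3, restrict to the subsequence of Proposition 1, with parameters $(\eta',\rho')$. The rate $R_2$ forces $\eta'\ge\eta$. The active bound on $R_1$ then forces $A_j(\eta',\rho')\ge A_j(\eta,1)$ for some $j$. Since $b_j>0$, the limiting input correlation is at least $cP_1$. So $\xi_2^n$ again has limiting power at most one.

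Fano's inequality gives $\Gamma(1+P)\ge C(P)$. Hence the limiting conditional variance of $\xi_2^n$ given $W_1$ is one, and $\mathbb E[\xi_2^n|W_1]$ has vanishing power. The cross term in (4) is therefore zero, and (4) holds. Moreover, $\Delta_2=0$ on $[1,1+P]$.

Define $f(\lambda)=\Theta(\operatorname{diag}(\lambda,1))$. It is concave and nondecreasing, with $f(1)=0$ and right derivative $f'_+(\lambda)\le1/(2\lambda)$.

**Lemma 2.** *If $J=J(\lambda,t,g)\succeq I$ and $t\le1+P$, then $\Theta(J)=f(\lambda)+\frac12\log t$ and $\iota(J)=f(\lambda)$.*

*Proof.* Let $1<t<1+P$ and $F=E_\emptyset(J)$. Since $\Gamma=\frac12\log$ near $t$, Lemma 1(a) gives $E_{W_1}(J)=e_2e_2^T/t$. Conditioning reduces the estimation error, so
$$e_2e_2^T/t\preceq F\preceq J^{-1}.$$
The two outer quadratic forms agree on $Je_2=tu_g$. Hence $(J^{-1}-F)Je_2=0$, that is, $Fu_g=e_2/t$.

The derivatives of $\Theta$ in $g$ and $t$ are therefore $t\,e_1^TFu_g=0$ and $\frac12u_g^TFu_g=1/(2t)$. Move $g$ to $0$ and then $t$ to $1$; this path stays in the domain (5). Continuity covers the endpoints, and (6) gives $\iota$. ∎

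Abbreviate $u_k=u_{g_k}$ and $w_k=w_{g_k}$.

**Lemma 3.** *Let $\lambda>\lambda_k$.*

*(a) If $J=J(\lambda,t,g_k)\succ I$, then $\Phi(J)=f(\lambda)$ and $E(J)u_k=0$.*

*(b) If $J\succeq I$ and $w_k^TJw_k<\lambda$, then $\Phi(J)\le f(\lambda)$ and $E(J)\succeq2f'_+(\lambda)\,w_kw_k^T$.*

*Proof.* (a) For $t\le1+P$, Lemma 2, (6) and (7) give
$$f(\lambda)\le\Phi(J(\lambda,t,g_k))\le\Phi(J(\lambda,1+P,g_k))\le f(\lambda).$$
Since $J\succ I$, we can decrease $t$ slightly without changing $\Phi$. Lemma 1(a) then forces $u_k^TE(J)u_k=0$. This applies in particular at $t=1+P$, where $J\succ I$. Lemma 1(a),(b) extends both conclusions to $t>1+P$.

(b) The form $\lambda e_1e_1^T-J$ is positive on $w_k$, which spans $u_k^\perp$. So $J\preceq\tilde J=J(\lambda,t,g_k)$ for large $t$, and $\Phi(J)\le f(\lambda)$. By (a), $E(\tilde J)=\mu w_kw_k^T$ for some $\mu$. Increasing $\lambda$ in Lemma 1(a) shows that $\mu\ge2f'_+(\lambda)$. Finally, $E(J)\succeq E(\tilde J)$. ∎

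By continuity, Lemma 3(b) yields
$$\Phi(J)\le f\big(\max\{\lambda_k,\,w_k^TJw_k\}\big)\qquad\text{for all }J\succeq I.\tag{9}$$

### B. Part 1 of both theorems

Suppose $g_kg_l\ge0$ and $|g_l|<|g_k|$. We show that $a_k$ is not critical. Put
$$\lambda^\circ=1+g_kg_l/\alpha\ge\lambda_l,\qquad t^\circ=g_k/(g_k-g_l).$$
The matrix $J^\circ=J(\lambda^\circ,t^\circ,g_l)$ satisfies (5). Since $\alpha<1$,
$$w_k^TJ^\circ w_k=1+g_kg_l/\alpha+g_k(g_k-g_l)<\lambda_k.$$
Increase $\lambda^\circ$ and $t^\circ$ slightly, keeping this inequality, so that $J^\circ\succ I$ and $\lambda^\circ>\lambda_l$.

Lemma 3(a) for $l$ gives $E(J^\circ)u_l=0$. Lemma 3(b) for $k$ gives $E(J^\circ)\succeq2f'_+(\lambda)w_kw_k^T$ for every $\lambda>\lambda_k$. As $w_k^Tu_l\neq0$, the function $f$ is constant on $[\lambda_k,\infty)$. By (7) and (9),
$$R_1\le f(\lambda_k)\le\tfrac12\log\lambda_k,$$
so $a_k$ is not critical.

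Any two distinct critical gains thus satisfy $gg'<0$, and there are at most two. If $a_k$ is the only one, then (7) and (9) give, for every $j$,
$$R_1\le\tfrac12\log\big(w_k^TJ_{Y_j}w_k\big)=I(S;Y_jV^{a_k}).$$
To check the equality, note that $V^{a_k}/\sqrt P=\xi_2+g_k\xi_1$ and subtract a multiple of it from $Y_j$ to remove $\xi_2$. So (II) holds. This proves part 1 of both theorems. ∎

### C. Part 2 of Theorem 3

Put $L=1+\sigma$. For the active primary receiver, $J_{Y_j}$ has $\lambda=L$ and $t\le1+P$ in (5). Fano's inequality and Lemma 2 give
$$\tfrac12\log L\le\lim\tfrac1nH(W_1)\le f(L)\le\tfrac12\log L.$$
Hence $f=\frac12\log$ on $[1,L]$, and $\Phi\le\frac12\log L$ everywhere.

Suppose $J\succeq I$ satisfies $\lambda_k<w_k^TJw_k<L$ for both critical gains. Lemmas 1(b) and 3(b) give
$$\frac{w_kw_k^T}{w_k^TJw_k}\preceq E(J)\preceq J^{-1}.$$
The outer forms agree on $Jw_k$. These two vectors span $\mathbb R^2$, so $E(J)=J^{-1}$.

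For $I\preceq J'\preceq J$, the matrix $E(J')\succeq E(J)$ is invertible. Lemma 1(b) with $B=E(J')^{-1}$ then forces $E(J')=J'^{-1}$. Integrating from $I$ to $J$ gives $\Phi(J)=\frac12\log\det J$, and so $\det J\le L$. By continuity along $I+\theta(J-I)$, this also holds when $w_g^TJw_g=w_{g'}^TJw_{g'}=L$.

Put $\pi=gg'<0$ and $\kappa=\sqrt{(\sigma-g^2)(\sigma-g'^2)}$. In the basis $(w_g,w_{g'})$, such matrices $J\succeq I$ have diagonal entries $L$ and off-diagonal entry $1+\pi+x$, with any $|x|\le\kappa$. Therefore
$$L^2-(1+\pi+x)^2\le L(g-g')^2\qquad\text{for all }|x|\le\kappa.\tag{10}$$

Assume that (III) fails, so $(g-g')^2<L$. Then (10) forces $|1+\pi|>\kappa$. On the other hand,
$$\kappa^2=(\sigma-\pi)^2-\sigma(g-g')^2>(1+\pi)^2-L(1+2\pi).$$
Hence $\pi>-\frac12$. Take $x=-\kappa$ in (10), substitute $(g-g')^2=((\sigma-\pi)^2-\kappa^2)/\sigma$, and cancel the positive factor $\sigma-\pi+\kappa$. The result is
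$$\sigma(1+2\pi)+\kappa\le-\pi.$$
Criticality means $\sigma-g^2>g^2/P$, and likewise for $g'$, so $\kappa>-\pi/P>0$. The last display now gives both $-\pi>\sigma/(1+2\sigma)$ and $P>1$. This is (2). ∎

### D. Part 2 of Theorem 4

Take $R_1=R_1^*$. If at most one gain is critical, Theorem 2 applies. Otherwise the critical gains are the positive and the negative gain nearest to zero. Assume $|g|\ge|g'|$ and put $x_0=1+g^2/P$.

For $x\ge x_0$, let $T=\operatorname{diag}(x,1)$. For large $t$, the matrix $T+tu_gu_g^T+tu_{g'}u_{g'}^T$ dominates $J_{Y_1}$. By (6), (7), (9) and Lemma 1(c),
$$R_1\le f(x+g^2)+f(x+g'^2)-f(x)\le\frac12\log\frac{(x+g^2)(x+g'^2)}{x}.$$
If $-gg'\ge x_0$, take $x=-gg'$. This gives $R_1\le\log|g-g'|$, which is (III).

Otherwise $g'^2<x_0$, and $x=x_0$ gives $R_1\le\frac12\log2+\frac12\log(1+g^2/\alpha)$. Lowering $R_1$ by at most $\frac12\log2$ then leaves at most one critical gain. ∎

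## Appendix D. Converse of Theorem 5

### A. Symmetrization and parameters

Write $P=P_2$ and $A=a^2P_1$. Put $\xi_2=X_2/\sqrt P$ and $\xi_1=\pm X_1/\sqrt{P_1}$, with one independent uniform sign for the whole block. Condition all informations and estimates in Appendix A on that sign.

Then (4), Lemma 1 and (6) hold, and $\Phi$ is invariant under a change of sign of $J_{12}$. The second bound in (7) holds for $J\succeq J_Z=I+yy^T$, where $y=(\sqrt A,\sqrt P)^T$, because both gains $\pm a$ occur. The first bound holds for diagonal $J\succeq I+\tilde y\tilde y^T$, where $\tilde y=(\sqrt{P_1},b_1\sqrt P)^T$.

In this appendix, set
$$g_0=\frac{\sqrt{AP}}{1+P},\qquad g_*=\sqrt{\frac{1+A}{1+P}},\qquad\lambda_0=1+\frac A{1+P}.$$
Fix $g\in(g_0,g_*]$ and put
$$q=w_g^TJ_Zw_g=\lambda_0+(1+P)(g-g_0)^2,\qquad\tau=\frac{(1+P)\lambda_0}q=e^{2r(g)},\qquad s=\frac{2g(1+P)(g-g_0)}q.$$
Since $q(1-s)=(1+P)(g_*^2-g^2)$, we have $0<s\le1$, with $s=1$ at $g_*$. We shall prove
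$$s\,(R_1-\log2g)\le2\,(r(g)-R_2).\tag{11}$$

Assumption 1 gives $g_0^2>2$ and $\lambda_0=1+g_0^2(1+1/P)\le1.6\,g_0^2$. Since $g_*^2-g_0^2=\lambda_0/(1+P)$,
$$(1+P)(g-g_0)^2\le\frac{\lambda_0^2}{4g_0^2(1+P)}\le0.04\,\lambda_0.$$
Consequently,
$$q\le1.7g^2,\qquad\tau\ge\frac{1+P}{1.04}>10,\qquad2\tau g^2\ge1+\tfrac32A,\qquad2\tau\ge1+\tfrac32P.\tag{12}$$

### B. Auxiliary observations

Write $u=u_g$ and, for $m>0$,
$$\langle m,\beta,\theta\rangle=m^{-1}(2ge_1-\beta u)(2ge_1-\beta u)^T+\theta\,uu^T.$$
For this matrix, $\ell(J):=w_g^TJw_g$ equals $4g^2/m$, the determinant is $\theta\ell(J)$, and $\beta\ell(J)=-2g\,e_2^TJw_g$ is linear in $J$. Expanding in the basis $(2ge_1,u)$ shows that $\langle m,\beta,\theta\rangle\preceq\langle m',\beta',\theta'\rangle$ whenever
$$m\ge m',\qquad\theta\le\theta',\qquad(m-m')(\theta'-\theta)\ge(\beta-\beta')^2.\tag{13}$$
If the last inequality is an equality, the difference has rank at most one.

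We have $J_Z=\langle4g^2/q,s,\tau\rangle$. Put $\bar s=1-s$ and $\nu=s/(\tau-4)\le s/6$, and define
$$J_0=\langle2+\nu,0,4\rangle,\qquad J_+=\langle2+\nu\bar s,s,\tau\rangle,\qquad J_1=\langle2,1,\tau+\bar s/\nu\rangle,$$
$$T=\langle2,1,\tfrac12\rangle=\operatorname{diag}(g^2,1),\qquad T_1=\langle2,1,\tfrac32\rangle,\qquad T_0=\big\langle2+\tfrac{\bar s}6,\ 1-\tfrac{\bar s}4,\ \tfrac32(1-\tfrac{\bar s}4)\big\rangle.$$
The matrix $J_+$ acts as an enhanced secondary receiver, in the spirit of [21]. We need four facts.

1. By (12), $4g^2/q>2+\frac16$, so $J_Z\preceq J_+$.
2. All three pairs among $J_0,J_+,J_1$ satisfy (13) with equality in the last condition. So $J_0\preceq J_+\preceq J_1$ lie on one rank-one segment.
3. In the form (5), $J_0=J(4g^2/(2+\nu),4,g)$. Since $g^2>2$ and $\nu\le\frac16$, we have $J_0\succeq I$.
4. In the form (5), $T_1=J(\frac32g^2,2,\frac g2)$ and $T_0=J(\frac32g^2,t_0,\frac g2)$, where $t_0=2-8\bar s/(12+\bar s)\in[\frac43,2]$. Hence $I\preceq T_0\preceq T_1$. Also $T_0\preceq J_+$, because the product in (13) is at least $8.5\,\bar s^2/6$, while $(\beta-\beta')^2=9\bar s^2/16$.

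### C. The entropy inequalities

Put $\varphi=\Phi-\frac12\log\ell$. By (6), (7) and monotonicity of $\Delta$,
$$\varphi(J_+)\le r(g)-R_2-\Delta(J_+),\qquad\varphi(J_0)\ge\Delta_2(4)-\Delta(J_+).$$
Apply Lemma 1(d) to $J_0,J_+,J_1$. Linearity of $\beta\ell$ shows that the weight $\omega$ equals $s$. Therefore
$$s\,\varphi(J_1)\le r(g)-R_2-s\Delta(J_+)-\bar s\Delta_2(4).\tag{14}$$

Let $\bar J_1$ be $J_1$ with its off-diagonal sign changed. Both matrices dominate $T$, and by (12),
$$J_1+\bar J_1-T=2(\tau+\bar s/\nu)\,T\succeq I+\tfrac32\operatorname{diag}(A,P)\succeq I+\tilde y\tilde y^T.$$
The last step uses $a^{-2}+b_*^2\le\frac32$. Now (7), Lemma 1(c) and symmetry give $R_1\le2\Phi(J_1)-\Phi(T)$. Since $\ell(J_1)=2g^2$, and $\Phi(T)\ge\log g-\Delta(T)$ by (6),
$$R_1\le\log2g+2\varphi(J_1)+\Delta(T).\tag{15}$$

It remains to bound $\Delta(T)$. The matrices $T_0\preceq T_1$ share the same $\lambda$ in (5), and $\iota(T_0)\le\iota(T_1)$. By (6),
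$$\Delta(T)\le\Delta(T_1)\le\Delta(T_0)+\Delta_2(2)-\Delta_2(t_0).$$
Apply Lemma 1(d) with $Q=W_1$, on the segment $\operatorname{diag}(1,t)$ for $t\in[t_0,4]$, with the linear function $J_{22}$. It gives
$$\Delta_2(2)\le(1-\omega)\Delta_2(t_0)+\omega\Delta_2(4),\qquad\omega=\frac{2(2-t_0)}{4-t_0}\le2-t_0\le\bar s.$$
Since $T_0\preceq J_+$, we obtain
$$\Delta(T)\le\Delta(J_+)+\bar s\Delta_2(4).\tag{16}$$

Combining (14)–(16),
$$s(R_1-\log2g)\le2(r(g)-R_2)-s\Delta(J_+)-\bar s(2-s)\Delta_2(4).$$
The deficits are nonnegative, so (11) follows.

### D. End of the proof

The function $r$ decreases on $[g_0,g_*]$, and $R_2\le C(P)=r(g_0)$. There are three cases.

- If $R_2\le r(g_*)$, then (11) at $g=g_*$ gives (3).
- If $r(g_*)<R_2<r(g_0)$, choose $g$ with $r(g)=R_2$. Then (11) gives $R_1\le\log2g$, and (3) holds.
- If $R_2=r(g_0)$, then (11) gives $R_1\le\log2g$ for every $g\in(g_0,g_*]$. So (3) holds at $g_0$. ∎
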